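\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Sharp Uniqueness and Solvability Conditions for the Hamling Method in Meta-Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dose-response meta-analysis pools odds ratios (ORs) or relative risks (RRs) that share a reference group within each study. The method of \citet{hamling} estimates their correlations by solving nonlinear equations for a table of pseudo-counts. \citet{jv} showed that the OR equations have a solution, proved uniqueness when the reported variances are equal, and analyzed the RR equations for equal variances. We treat uniqueness and solvability for arbitrary variances.

For ORs, we prove that the table is unique for all inputs if and only if there are at most nine non-reference exposure levels. With any number of levels, it is unique when no OR exceeds $27/2$, and this constant is best possible. Both statements follow from exact characterizations of the variances and of the ORs that force uniqueness. Outside these conditions, a single input can admit arbitrarily many tables, or tables whose correlations are near $0$ and near $1$.

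For RRs, we give a necessary and sufficient condition for solvability, sharp variance-free bounds on the solvability threshold, and a uniqueness theorem with optimal constants. For both measures, an input with $n$ non-reference levels has at most $2n-1$ tables, and all of them can be recovered from one univariate polynomial.
\end{abstract}

\section{Introduction}\label{sec:intro}

Epidemiological studies often compare several exposure groups with one reference group. The resulting log ORs or log RRs are correlated, and a dose-response meta-analysis needs these correlations to weight the estimates and to assess uncertainty. Publications rarely report them, so they have to be reconstructed from summary data.

\citet{gl} proposed doing this by fitting a table of pseudo-counts to the reported estimates and group totals. \citet{hamling} fit the table to the estimates and their variances, together with two ratios that describe the study population. Both approaches are in routine use \citep{orsini,dosresmeta}. For such a procedure to define an estimator, the table must exist and be unique. Uniqueness cannot be taken for granted: in the related problem of recovering a $2\times2$ table from an OR, its standard error and the arm sizes, there are two candidate solutions \citep{dip,veroniki}.

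The closest work to ours, and the only mathematical analysis of the Hamling equations that we know of, is that of \citet{jv}. They settle the Greenland--Longnecker problem through convex optimization. For the Hamling OR equations, they obtain existence in general (their Theorem~5.2) and uniqueness for equal variances (their Theorem~5.1). Their Section~5 also announces uniqueness for all inputs, but the general theorem and its proof address only existence. For RRs, they exhibit an input without a solution and state a solvability condition for equal variances (their Theorem~5.3). Reported variances are almost never equal, so these results leave both OR uniqueness and RR solvability undecided for typical studies.

We answer both questions. The announced uniqueness for ORs is true with up to nine non-reference levels and false with ten or more. We determine exactly which variance vectors guarantee uniqueness, and exactly which sets of OR values do. For RRs, we give an exact solvability test for arbitrary variances, which also corrects the published equal-variance condition. We build on the elimination of the non-reference counts by \citet{hamling} and on the variable $c=a_0/b_0$, which \citet{jv} use for equal variances. Our additional step is to reduce the general system to one equation in $c$ whose derivative can be bounded sharply. The proofs do not rely on the earlier existence theorem.

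\paragraph{Roadmap.} Section~\ref{sec:motivation} shows on a small example why the number of solutions matters. Section~\ref{sec:method} reviews the Hamling method, and Section~\ref{sec:scalar} reduces it to a scalar equation. The main results are in Section~\ref{sec:main}, and Section~\ref{sec:numerics} illustrates them. All proofs are in the Appendix.

\section{Motivation for Counting Solutions}\label{sec:motivation}

Table~\ref{tab:two} shows two cohort tables. Both have RRs $(1/4,1,1)$, and in both each log RR has estimated variance $19/1800$. In both, the reference group holds $1/21$ of the subjects and the ratio of subjects to cases is $315/92$. These are all the quantities that the Hamling method uses, so each table fits the same input exactly.

\begin{table}[h!]
\caption{Two tables with the same Hamling input.}\label{tab:two}
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
 & \multicolumn{2}{c|}{First table} & \multicolumn{2}{c|}{Second table}\\ \hline
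Level & Cases & Subjects & Cases & Subjects\\ \hline
Reference & 36 & 45 & $75/4$ & $450/23$\\ \hline
1 & 160 & 800 & $365/4$ & $8760/23$\\ \hline
2 & 40 & 50 & 5 & $120/23$\\ \hline
3 & 40 & 50 & 5 & $120/23$\\ \hline
\end{tabular}
\end{center}
\end{table}

The correlation between any two log RRs is $10/19\approx0.53$ according to the first table and $4/19\approx0.21$ according to the second. A root-finder may return either table with zero residual and positive counts, and nothing in its output reveals the other. The modeler therefore needs conditions that rule out this situation, and a way to list all solutions when those conditions fail.

\section{Method of Hamling}\label{sec:method}

Our notation, collected in Table~\ref{tab:notation}, follows Section~5 of \citet{jv}. To treat both measures together, we set $\sigma=1$ for ORs and $\sigma=-1$ for RRs.

\begin{table}[h!]
\caption{Notation.}\label{tab:notation}
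\begin{center}
\begin{tabular}{|c|l|}\hline
Variable & Definition\\ \hline
$n$ & number of non-reference exposure levels\\ \hline
$R_i$ & reported OR or RR at level $i$\\ \hline
$V_i$ & reported variance of $\log R_i$\\ \hline
$a_0,\ A_i$ & cases at the reference level and at level $i$\\ \hline
$b_0,\ B_i$ & controls (OR) or subjects (RR) at these levels\\ \hline
$p$ & share of all controls (OR) or subjects (RR) at the reference level\\ \hline
$z$ & ratio of all controls (OR) or subjects (RR) to all cases\\ \hline
\end{tabular}
\end{center}
\end{table}

An \emph{input} is a tuple $(R,V,p,z)$ with $R_i,V_i,z>0$ and $0<p<1$. Sums run over $i=1,\dots,n$ unless stated otherwise. The Hamling equations are
\begin{equation}\label{eq:ham}
R_i=\frac{A_ib_0}{a_0B_i},\quad
V_i=\frac1{a_0}+\frac{\sigma}{b_0}+\frac1{A_i}+\frac{\sigma}{B_i},\quad
p=\frac{b_0}{b_0+\sum B_i},\quad
z=\frac{b_0+\sum B_i}{a_0+\sum A_i}.
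\end{equation}
A \emph{feasible solution} is a table of positive real numbers satisfying \eqref{eq:ham}. For RRs we also require that the \emph{risks} $a_0/b_0$ and $A_i/B_i$ be less than one.

Given a feasible solution, put
\[
c=\frac{a_0}{b_0},\qquad s=\frac1{a_0}+\frac{\sigma}{b_0}.
\]
For $i\neq j$, the method estimates the covariance of $\log R_i$ and $\log R_j$ by $s$, and their correlation by $s/\sqrt{V_iV_j}$. The pair $(c,s)$ determines the table:
\begin{equation}\label{eq:table}
a_0=\frac{1+\sigma c}{s},\qquad b_0=\frac{a_0}{c},\qquad
A_i=\frac{1+\sigma cR_i}{V_i-s},\qquad B_i=\frac{A_i}{cR_i}.
\end{equation}
These are the formulas of \citet{hamling}, written in terms of $(c,s)$.

\section{Scalar Formulation of Hamling}\label{sec:scalar}

In this section we eliminate one of the two unknowns. Eliminating $s$ gives the function used in our uniqueness proofs, and eliminating $c$ gives a polynomial suited to computation. Write
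\[
q=\frac{1-p}{p},\qquad \theta=\frac1{pz},\qquad M=\max(1,R_{\max}).
\]
Choosing $(p,z)$ is the same as choosing $q,\theta>0$. Let $c^*=\infty$ for ORs and $c^*=1/M$ for RRs. For $0<c<c^*$ and $0<s<V_{\min}$, define
\[
w_i(s)=\frac{s}{V_i-s},\qquad
\beta_i(c,s)=w_i(s)\,\frac{1+\sigma cR_i}{R_i(1+\sigma c)},
\]
and let
\[
\delta(c,\rho)=\frac{\sigma c\rho}{1+\sigma c\rho}-\frac{\sigma c}{1+\sigma c}
=\frac{\sigma c(\rho-1)}{(1+\sigma c)(1+\sigma c\rho)}.
\]

\subsection{Reduction to One Equation}

\begin{theorem}\label{thm:scalar}
Fix $R,V,p$. For each $c\in(0,c^*)$ there is exactly one $s(c)\in(0,V_{\min})$ with $\sum\beta_i(c,s(c))=q$. Evaluate $w_i$ and $\beta_i$ at this point and set
\[
F(c)=c\Big(1+\sum R_i\beta_i\Big).
\]
Through \eqref{eq:table}, the feasible solutions correspond one-to-one to the roots of $F(c)=\theta$ in $(0,c^*)$. The function $F$ is smooth and satisfies
\begin{gather}
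c(1+qR_{\min})\le F(c)\le c(1+qR_{\max}),\label{eq:bounds}\\
F'(c)=1+\sum\beta_i\big[R_i+(R_i-\bar R)\,\delta(c,R_i)\big],\qquad
\bar R=\frac{\sum R_i\beta_i(1+w_i)}{\sum\beta_i(1+w_i)}.\label{eq:deriv}
\end{gather}
\end{theorem}

The proof is in Section~\ref{pf:scalar}. Note that $\bar R$ is a weighted mean of the $R_i$.

\subsection{Finding All Solutions}\label{sec:all}

Define three functions of $s$,
\[
U=\sum w_i/R_i,\qquad W=\sum w_i,\qquad T=\sum R_iw_i .
\]
Each increases strictly from $0$ to $\infty$ on $(0,V_{\min})$. Let $s_U$ and $s_W$ be the points where $U=q$ and $W=q$, respectively. For $s\ne s_W$ put
\begin{equation}\label{eq:G}
\tilde c(s)=\sigma\,\frac{q-U}{W-q},\qquad
G(s)=\tilde c\left(1+\frac{W+\sigma\tilde c\,T}{1+\sigma\tilde c}\right),
\end{equation}
where $G$ is used only when $0<\tilde c<c^*$. Finally, let
\begin{align*}
E(s)&=(q-U)\big[W-U+W(W-q)+(q-U)T\big]-\sigma\theta(W-U)(W-q),\\
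P(s)&=s^{-1}E(s)\prod_i(V_i-s)^2 .
\end{align*}

\begin{theorem}\label{thm:poly}
Every OR or RR input has at most $2n-1$ feasible solutions. More precisely:
\begin{enumerate}
\item[(a)] A point $s\in(0,V_{\min})$ with $s\neq s_W$ is the covariance of a feasible solution if and only if $0<\tilde c(s)<c^*$ and $G(s)=\theta$. In that case $c=\tilde c(s)$.
\item[(b)] If $s_U\neq s_W$, then $P$ is a polynomial of degree at most $2n-1$ with $P(s_W)>0$. The feasible solutions correspond one-to-one to its roots in $(0,V_{\min})$ with $0<\tilde c(s)<c^*$.
\item[(c)] If $s_U=s_W$, then all feasible solutions have $s=s_W$. They correspond one-to-one to the roots in $(0,c^*)$ of
$\sigma(1+T(s_W))c^2+(1+q-\sigma\theta)c-\theta$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:poly}. For rational inputs, real root isolation and sign determination \citep{bpr} thus decide exactly whether a feasible solution exists, and list all of them.

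For ORs, a simpler procedure finds one solution. If $s_U=s_W$, take the positive root of the quadratic in (c). Otherwise $\tilde c>0$ between $s_U$ and $s_W$, and
\[
E(s_U)=-\theta\,(W(s_U)-q)^2<0<E(s_W).
\]
Bisection of $E$ on this interval converges to a feasible solution for every input, with no starting value to choose.

\section{Uniqueness and Solvability of Hamling Method}\label{sec:main}

We now state the main results, first for ORs and then for RRs.

\subsection{Hamling: Odds Ratios}

Whether a variance vector guarantees uniqueness is decided by the function
\[
\Psi(s)=\sqrt{s(V_{\min}-s)}\,\sum_{i=1}^n\frac1{V_i-s},\qquad 0<s<V_{\min}.
\]

\begin{theorem}\label{thm:main}
Every OR input has a feasible solution. Fix $V$, and let $m$ be the number of indices with $V_i=V_{\min}$.
\begin{enumerate}
\item[(a)] The feasible solution is unique for every $(R,p,z)$ if and only if $\Psi$ is nondecreasing. If $\Psi$ is nondecreasing, then $F'>1$ for every $(R,p)$. If it is not, then some $(R,p,z)$ has at least three feasible solutions.
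\item[(b)] If $n\le 9m$, then $\Psi$ is increasing. If $n>9m$, and $V$ has $m$ entries equal to $1$ and $n-m$ entries equal to $1+h$ with $0<h<3/(8n+1)$, then $\Psi$ is not nondecreasing.
\end{enumerate}
In particular, every OR input with $n$ non-reference levels has exactly one feasible solution if and only if $n\le9$.
\end{theorem}

See Section~\ref{pf:main} for the proof. The case $m=n$ recovers the equal-variance uniqueness result of \citet{jv}. For $n\ge10$, part (b) shows that this guarantee is lost under arbitrarily small perturbations of the variances. The bound $F'>1$ also supplies a stopping rule, since the error in $c$ is then at most the residual $|F(c)-\theta|$.

When there are many levels, uniqueness can instead be read from the estimates.

\begin{theorem}\label{thm:range}
For a nonempty set $\mathcal R\subset(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every OR input with all $R_i\in\mathcal R$, for any $n$, has exactly one feasible solution.
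\item[(ii)] $\rho'(\sqrt\rho-1)\le2\rho^{3/2}$ for all $\rho,\rho'\in\mathcal R$.
\end{enumerate}
In particular, the feasible solution is unique if $R_{\max}\le27/2$, and also if $R_{\max}\le2R_{\min}$. Neither $27/2$ nor $2$ can be replaced by a larger constant.
\end{theorem}

The proof is in Section~\ref{pf:range}. By the last two theorems, an ambiguous OR study must have at least ten non-reference levels \emph{and} an OR above $13.5$. The next result, proved in Section~\ref{pf:many}, shows how severe the ambiguity can then be.

\begin{theorem}\label{thm:many}
\begin{enumerate}
\item[(a)] For each $k\ge1$, some OR input with $n=1+25+\dots+25^k$ has at least $2k+1$ feasible solutions.
\item[(b)] For each $\epsilon\in(0,1)$, some OR input with $n\geq 2$ has one feasible solution in which all correlations are below $\epsilon$, and another in which all are above $1-\epsilon$.
\end{enumerate}
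\end{theorem}

\subsection{Hamling: Relative Risk}

For RRs the interval $(0,c^*)$ is bounded, so $F$ is bounded and a solution may fail to exist. Theorem~\ref{thm:poly} tests any given input. To describe the set of solvable inputs, define
\[
z^*=\frac{1}{p\,\sup_{0<c<c^*}F(c)},\qquad
z_-=\frac{M}{p+(1-p)R_{\max}},\qquad
z_+=\frac{M}{p+(1-p)R_{\min}}.
\]

\begin{theorem}\label{thm:rr}
Consider the RR equations with $R$ and $p$ fixed.
\begin{enumerate}
\item[(a)] For any $V$, a feasible solution exists if and only if either $z>z^*$, or $z=z^*$ and $F$ attains its supremum in $(0,c^*)$.
\item[(b)] As $V$ ranges over all positive vectors, $\inf z^*=z_-$ and $\sup z^*=z_+$.
\item[(c)] Suppose that the $V_i$ are all equal and the $R_i$ are not. With $r_1=\sum1/R_i$ and $r_2=\sum R_i$, we have
\[
F(c)=c\left(1+q\,\frac{n-r_2c}{r_1-nc}\right),
\]
which extends continuously to $c^*$. Let
\[
\hat c=\frac1n\left(r_1-\sqrt{\frac{qr_1(r_1r_2-n^2)}{n+qr_2}}\right).
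\]
If $\hat c\ge c^*$, a feasible solution exists exactly when $\theta<F(c^*)$, and it is unique. If $\hat c<c^*$, one exists exactly when $\theta\le F(\hat c)$. There are then two if $F(c^*)<\theta<F(\hat c)$, and one otherwise.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:rr}. Whatever the variances, the method has a solution when $z>z_+$ and none when $z<z_-$, and neither bound can be improved without using $V$. If the $R_i$ are all equal, then $F$ is linear by \eqref{eq:bounds}, so there is one solution for $z>z_+$ and none otherwise. Part (c) replaces the condition in Theorem~5.3 of \citet{jv}; we compare the two in Section~\ref{sec:compare}.

Table~\ref{tab:two} shows that RR solutions need not be unique, but it involves large risks. Uniqueness is restored when the risks are moderate.

\begin{theorem}\label{thm:rrunique}
For an RR input, let $\gamma=1/2$ if $R_{\min}\ge1-1/\sqrt3\approx0.423$, and $\gamma=R_{\min}$ otherwise.
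\begin{enumerate}
\item[(a)] At most one feasible solution has all risks at most $\gamma$. If $z\ge z_+/\gamma$, there is exactly one feasible solution altogether.
\item[(b)] The constants $1-1/\sqrt3$ and $1/2$ are optimal for the first claim in (a). For each $\rho\in(0,1-1/\sqrt3)$, some input with $R_{\min}=\rho$ has two feasible solutions with all risks at most $1/2$. For each $\gamma'\in(1/2,1)$, some input with $R_{\min}=1$ has two feasible solutions with all risks at most $\gamma'$.
\item[(c)] For any pairwise distinct $V_1,\dots,V_n$, some $(R,p,z)$ has at least $n$ feasible solutions.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:rrunique}. By part (c), the bound $2n-1$ of Theorem~\ref{thm:poly} is within a factor of two of the truth for RRs.

\section{Numerical Examples}\label{sec:numerics}

We illustrate the results on explicit inputs. No proof depends on this section.

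\subsection{Three OR Solutions with Ten Levels}

Take $n=10$, $p=1/2$, $z=1/160000$, and
\[
V=(1,\,1.01,\dots,1.01),\qquad R=(10^9,\,10^6,\dots,10^6).
\]
Then $q=1$ and $\theta=3.2\times10^5$. On $[0.990,0.999]$ we have $U<1<W$, so $\tilde c>0$. Table~\ref{tab:ten} shows three sign changes of $G-\theta$, and each gives a feasible solution by Theorem~\ref{thm:poly}(a). These ORs are far from any real study; the example serves to exhibit the failure at the smallest possible $n$.

\begin{table}[h!]
\caption{Rounded values of \eqref{eq:G} for the example with ten levels.}\label{tab:ten}
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$s$ & 0.990 & 0.995 & 0.998 & 0.999\\ \hline
$10^3\,\tilde c(s)$ & 1.8391 & 1.2571 & 0.8016 & 0.5504\\ \hline
$10^{-5}\,G(s)$ & 3.357 & 3.150 & 3.209 & 3.027\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{The RR Threshold}\label{sec:compare}

For the values of $R,V,p$ in Section~\ref{sec:motivation}, Theorem~\ref{thm:rr}(c) gives
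\[
F(c)=\frac{c(22-16c)}{2-c},\qquad \hat c=2-\frac{\sqrt5}{2},\qquad z^*=\frac{21}{42-16\sqrt5}\approx3.375 .
\]
There is no solution for $z<z^*$, one for $z=z^*$, two for $z^*<z<7/2$, and one for $z\ge7/2$. At $z=315/92$ the roots are $c=4/5$ and $c=23/24$, which give Table~\ref{tab:two}.

For equal variances, Theorem~5.3 of \citet{jv} states the condition
\[
(1-p)z\ge\max(1,\,4q^2r_2).
\]
It is derived by requiring the terms of a discriminant to be separately nonnegative, and it is neither necessary nor sufficient for a feasible solution. The input $n=1$, $R_1=V_1=1$, $p=1/2$, $z=2$ violates it, yet has the unique feasible solution $a_0=A_1=1$, $b_0=B_1=2$. The input $n=1$, $R_1=1/200$, $V_1=1$, $p=1/10$, $z=2$ satisfies it, yet has no feasible solution because $z<z_-\approx9.57$.

Their unsolvable example has $R=(0.9328,0.062)$, $p=0.1$, $z=1.1$ and equal variances. Theorem~\ref{thm:rr}(c) confirms the failure, with $z^*\approx6.27$. Since $z_-\approx1.064<1.1$, the same $R,p,z$ do admit a feasible solution for suitable unequal variances.

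\section{Conclusion}

For ORs, the Hamling method defines a single covariance matrix whenever a study has at most nine non-reference levels or reports no OR above $13.5$, and bisection computes it. Both limits are sharp. For RRs, solvability is governed by a threshold in $z$. Several solutions can occur even with few levels, so software should list the roots in Theorem~\ref{thm:poly} unless Theorem~\ref{thm:rrunique} guarantees uniqueness. If the reference odds or risk $c\in(0,c^*)$ is known, it can be used in place of $z$, and Theorem~\ref{thm:scalar} then gives exactly one table.

We have not determined the exact maximum number of solutions for each $n$. It lies between $n$ and $2n-1$ for RRs, and between a constant multiple of $\log n$ and $2n-1$ for ORs.

\section{Appendix}

We prove the theorems in the order in which they were stated. We repeatedly use the identity $s\,w_i'(s)=w_i(1+w_i)$.

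\subsection{Proof of Theorem~\ref{thm:scalar}}\label{pf:scalar}

A feasible solution has $A_i/B_i=cR_i$. Hence $0<c<c^*$, and
\[
s=\frac{1+\sigma c}{a_0}>0,\qquad V_i-s=\frac{1+\sigma cR_i}{A_i}>0 .
\]
This gives $0<s<V_{\min}$ and \eqref{eq:table}. Conversely, for any $(c,s)\in(0,c^*)\times(0,V_{\min})$, the table \eqref{eq:table} is positive, has the given values of $c$ and $s$, and satisfies the equations for $R_i$ and $V_i$. In the RR case its risks are less than one. This table has $B_i/b_0=\beta_i$ and $A_i/b_0=cR_i\beta_i$, so the equations for $p$ and $z$ are together equivalent to
\begin{equation}\label{eq:two}
\sum\beta_i=q,\qquad c\Big(1+\sum R_i\beta_i\Big)=\theta .
\end{equation}

For fixed $c$, the sum $\sum\beta_i$ has positive derivative in $s$ and ranges from $0$ to $\infty$. So $s(c)$ exists and is unique, and it is smooth by the implicit function theorem. The correspondence and the bounds \eqref{eq:bounds} follow.

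Put $\eta=cs'(c)/s(c)$ and $\delta_i=\delta(c,R_i)$. Logarithmic differentiation along $s=s(c)$ gives
\[
c\,\frac{d\beta_i}{dc}=\beta_i\big[(1+w_i)\eta+\delta_i\big].
\]
Since $\sum\beta_i$ is constant, $\eta\sum\beta_i(1+w_i)=-\sum\beta_i\delta_i$. Therefore
\begin{align*}
F'(c)&=1+\sum R_i\beta_i+\sum R_i\beta_i\delta_i+\eta\sum R_i\beta_i(1+w_i)\\
&=1+\sum R_i\beta_i+\sum R_i\beta_i\delta_i-\bar R\sum\beta_i\delta_i,
\end{align*}
which is \eqref{eq:deriv}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:poly}}\label{pf:poly}

We have $\sum\beta_i=(U+\sigma cW)/(1+\sigma c)$ and $\sum R_i\beta_i=(W+\sigma cT)/(1+\sigma c)$. Thus \eqref{eq:two} reads
\begin{equation}\label{eq:UWT}
\sigma c(W-q)=q-U,\qquad c\,(1+\sigma c+W+\sigma cT)=\theta(1+\sigma c).
\end{equation}
This proves (a).

Suppose $s_U\ne s_W$. The first equation fails at $s=s_W$. Elsewhere it gives $c=\tilde c(s)$ and $1+\sigma c=(W-U)/(W-q)$. Substituting into the second equation and multiplying by $\sigma(W-q)^2$ gives the equivalent equation $E(s)=0$. Moreover,
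\[
E(s_W)=(q-U(s_W))^2\,(1+T(s_W))>0 .
\]
The square bracket in the definition of $E$ equals $W-U+q(T-W)+(W^2-UT)$. The terms $w_i^2$ cancel in $W^2-UT$, so the bracket has degree at most one in each $w_i$. Hence $E$ is a polynomial in $w_1,\dots,w_n$ of degree at most two in each variable, with no constant term. It follows that $E(s)\prod(V_i-s)^2$ is a polynomial in $s$ of degree at most $2n$ that vanishes at $0$. This proves (b).

Suppose $s_U=s_W$. Then $s=s_W$ solves the first equation in \eqref{eq:UWT} for every $c$, so $s(c)\equiv s_W$ by Theorem~\ref{thm:scalar}. The second equation becomes the quadratic in (c), whose leading coefficient is nonzero.

Parts (b) and (c) give the bound $2n-1$ for $n\ge2$. For $n=1$, $F$ is linear and increasing by \eqref{eq:bounds}, so there is at most one solution. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Here $\sigma=1$. By \eqref{eq:bounds}, the continuous function $F$ tends to $0$ at $0$ and to $\infty$ at $\infty$, so a feasible solution exists.

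Order the levels so that $V_1=\dots=V_m=V_{\min}$. Then $w_1=\max_iw_i$ and $\Psi=W/\sqrt{w_1}$. With $K=\sum w_i(1+w_i)$, we obtain
\begin{equation}\label{eq:psi}
2W\,\frac{s\Psi'(s)}{\Psi(s)}=2K-(1+w_1)W .
\end{equation}

\paragraph{Step 1: a nondecreasing $\Psi$ gives uniqueness.}
By \eqref{eq:psi}, $(1+w_1)W\le2K$ for all $s$. Fix $R,p,c$, evaluate at $s=s(c)$, and put $t=c/(1+c)\in(0,1)$. From the definitions,
\[
\beta_i=w_i\Big(t+\frac{1-t}{R_i}\Big),\qquad
\beta_i\,\delta(c,R_i)=t(1-t)\,w_i\Big(1-\frac1{R_i}\Big).
\]
Substituting into \eqref{eq:deriv} gives
\begin{align}
F'(c)&=1+(1-t)W+tT+t(1-t)(T-W)-t(1-t)\bar R\,(W-U)\notag\\
&\ge1+(1-t)^2W+t(2-t)T-t(1-t)\bar RW .\label{eq:lower}
\end{align}
The denominator of $\bar R$ is at least $tK$, and its numerator is
\[
\sum w_i(1+w_i)(1-t+tR_i)\le(1-t)K+t(1+w_1)T .
\]
Consequently
\[
t\bar RW\le(1-t)W+tT\,\frac{(1+w_1)W}{K}\le(1-t)W+2tT .
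\]
Inserting this into \eqref{eq:lower} yields $F'(c)\ge1+t^2T>1$. So $F(c)=\theta$ has exactly one root.

\paragraph{Step 2: oscillations of $\Psi$ give several solutions.}
We record this as a lemma, since it is used again in Section~\ref{pf:many}.

\begin{lemma}\label{lem:cross}
Fix $V$. Let $\lambda>0$ and $0<s_0<\dots<s_k<V_{\min}$, and suppose that the numbers $\Psi(s_j)-\lambda$ are nonzero and alternate in sign. Then there is a choice of $(R,p,z)$ for which each interval $(s_{j-1},s_j)$ contains the covariance of a feasible OR solution.
\end{lemma}

To prove the lemma, take
\[
q=\epsilon,\qquad \theta=\frac1{\epsilon\lambda^2},\qquad R_1=\epsilon^{-3},\qquad R_i=\epsilon^{-2}\quad(i\ge2).
\]
As $\epsilon\downarrow0$ we have, uniformly on $[s_0,s_k]$,
\[
U=O(\epsilon^2),\qquad \tilde c/\epsilon\to1/W,\qquad \epsilon^3T\to w_1 .
\]
For small $\epsilon$, then, $W>q$ and $\tilde c>0$ on this interval, and $G$ is continuous there. Furthermore,
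\[
\epsilon G=\epsilon\tilde c+\frac{\epsilon\tilde c\,W+(\tilde c/\epsilon)^2\,\epsilon^3T}{1+\tilde c}
\longrightarrow\frac{w_1}{W^2}=\frac1{\Psi^2}.
\]
So the numbers $G(s_j)-\theta$ alternate in sign for small $\epsilon$. The intermediate value theorem and Theorem~\ref{thm:poly}(a) prove the lemma.

If $\Psi$ is not nondecreasing, choose $s_1<s_2$ and $\lambda$ with $\Psi(s_1)>\lambda>\Psi(s_2)$. Since $\Psi$ tends to $0$ at $0$ and to $\infty$ at $V_{\min}$, there are $s_0<s_1$ and $s_3>s_2$ with $\Psi(s_0)<\lambda<\Psi(s_3)$. The lemma gives three feasible solutions, which completes (a).

\paragraph{Step 3: the threshold $9m$.}
Completing the square in each $w_i$ with $i>m$ gives
\begin{equation}\label{eq:nine}
2K-(1+w_1)W=W+\sum\big(2w_i^2-w_1w_i\big)
=W+\frac{9m-n}{8}\,w_1^2+2\sum_{i>m}\Big(w_i-\frac{w_1}{4}\Big)^2 .
\end{equation}
This is positive when $n\le9m$, so $\Psi'>0$ by \eqref{eq:psi}.

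Now let $n>9m$, take $V$ as in (b), and set $s=1-h/3$. Then $w_1=3/h-1>8n$, and $w_i=w_1/4$ for $i>m$. The right side of \eqref{eq:nine} is at most $nw_1-w_1^2/8<0$, so $\Psi'(s)<0$. This proves (b). The final assertion follows because $m\ge1$ always holds and $m=1$ is possible for every $n$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:range}}\label{pf:range}

We begin with two facts that hold for both ORs and RRs. Write $\delta_i=\delta(c,R_i)$, and denote the bracket in \eqref{eq:deriv} by
\[
D_i=R_i-(\bar R-R_i)\delta_i=R_i(1+\delta_i)-\bar R\delta_i .
\]
The last expression shows that
\begin{equation}\label{eq:easy}
-1\le\delta_i\le0\quad\Longrightarrow\quad D_i\ge0 .
\end{equation}

\begin{lemma}\label{lem:twin}
Let $\rho,\rho',c_0>0$, with $c_0\max(1,\rho,\rho')<1$ in the RR case. If
\[
\rho+(\rho-\rho')\,\delta(c_0,\rho)<0,
\]
then some input with $R=(\rho',\rho,\dots,\rho)$ has two feasible solutions with $c\le c_0$.
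\end{lemma}

To prove the lemma, let $\ell$ be a positive integer and take $n=\ell^3+1$, $V_1=1+\ell^{-2}$, and $V_i=2$ for $i\ge2$. At $(c,s)=(c_0,1)$ we have $w_1=\ell^2$ and $w_i=1$ for $i\geq 2$. Thus $\beta_1=g'\ell^2$ and $\beta_i=g$ for $i\geq 2$, where $g,g'>0$ do not depend on $\ell$. Choose $q=\sum\beta_i$, so that $s(c_0)=1$, and then choose $\theta=F(c_0)$.

In the mean $\bar R$, the first level has weight $g'\ell^2(1+\ell^2)$ and the others have total weight $2g\ell^3$. Hence $\bar R\to\rho'$ as $\ell\to\infty$, and \eqref{eq:deriv} gives
\[
\ell^{-3}F'(c_0)\longrightarrow g\,\big[\rho+(\rho-\rho')\delta(c_0,\rho)\big]<0 .
\]
For large $\ell$ we therefore have $F>\theta$ just to the left of $c_0$. Since $F$ tends to $0$ at $0$, there is a second root in $(0,c_0)$. This proves the lemma.

Now let $\sigma=1$ and assume (ii). If $R_i\le1$, then $-1<\delta_i\le0$ and \eqref{eq:easy} applies. If $R_i=u^2$ with $u>1$, the identity
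\[
(1+c)(1+cu^2)=c(1+u)^2+(1-cu)^2
\]
shows that
\begin{equation}\label{eq:dmax}
0<\delta(c,u^2)\le\frac{u-1}{u+1},\qquad\text{with equality at }c=1/u .
\end{equation}
By (ii) and \eqref{eq:dmax}, $\bar R\le R_{\max}\le2u^3/(u-1)\le R_i(1+1/\delta_i)$, so again $D_i\ge0$. Hence $F'\ge1$, and (i) follows.

If (ii) fails for $\rho,\rho'$, then $u=\sqrt\rho>1$. At $c_0=1/u$, \eqref{eq:dmax} gives
\[
\rho+(\rho-\rho')\delta(c_0,\rho)=\frac{2u^3-\rho'(u-1)}{u+1}<0,
\]
and (i) fails by Lemma~\ref{lem:twin}.

Finally, $4u^3-27(u-1)=(2u-3)^2(u+3)\ge0$ for $u>0$, so (ii) holds for $\mathcal R=(0,27/2]$. It fails for $\rho=9/4$ and any $\rho'>27/2$. The inequality in (ii) also holds whenever $\rho'\le2\rho$, and for any $\kappa>2$ it fails when $\rho'=\kappa\rho$ and $\rho$ is large. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:many}}\label{pf:many}

(a) Take one level with variance $1$ and, for each $j=1,\dots,k$, take $25^j$ levels with variance $1+25^{2j}h$, where $h>0$. At $s=1-hy$,
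\[
\sqrt h\,\Psi(s)=\sqrt{1-hy}\;\phi(y),\qquad
\phi(y)=\frac1{\sqrt y}+\sum_{j=1}^k\frac{25^j\sqrt y}{y+25^{2j}} .
\]
Call $1/\sqrt y$ the term of index $0$, and let $0\le l\le k$. At $y=25^{2l}$, the term of index $l$ is at least $1/2$, so $\phi(y)\ge1/2$. At $y=25^{2l+1}$, the term of index $j$ is at most $25^{-|l+1/2-j|}$, so
\[
\phi(y)\le\frac25\sum_{r\ge0}25^{-r}=\frac5{12}.
\]
Thus $\phi-11/24$ alternates in sign at the $2k+2$ points $y=25^0,25^1,\dots,25^{2k+1}$. For small $h$, Lemma~\ref{lem:cross} applies at the corresponding values of $s$ with $\lambda=11/(24\sqrt h)$, and gives $2k+1$ feasible solutions.

(b) Let $h=\epsilon/2$ and $V=(1,1+h,\dots,1+h)$. For fixed $s\in(0,1)$,
\[
\frac{\Psi(s)}{n}\longrightarrow\psi(s)=\frac{\sqrt{s(1-s)}}{1+h-s}\qquad\text{as }n\to\infty .
\]
Put $s_1=h$. Since $\psi$ tends to $0$ at $1$, there is $s_2\in(1-h,1)$ with $\psi(s_2)<\psi(s_1)$. Fix $n$ so large that $\Psi(s_2)<\Psi(s_1)$, and choose $\lambda,s_0,s_3$ as in Step~2 of Section~\ref{pf:main}. Lemma~\ref{lem:cross} gives an input with one solution having $s<h$ and another having $s>1-h$. The correlations are below $h$ in the first, and above $(1-h)/(1+h)>1-\epsilon$ in the second. \hfill$\square$

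\subsection{Proof of Theorem~\ref{thm:rr}}\label{pf:rr}

Here $\sigma=-1$ and $\beta_i=w_i\,(1/R_i-c)/(1-c)$.

(a) The function $F$ is continuous, positive and bounded, and it tends to $0$ at $0$. Its range is therefore $(0,\sup F)$, together with $\sup F$ if the supremum is attained. Now apply Theorem~\ref{thm:scalar} with $\theta=1/(pz)$.

(b) The inequalities $z_-\le z^*\le z_+$ follow from \eqref{eq:bounds}. For sharpness, fix an index $j$, take $V_j=1$ and $V_i=v>1$ for $i\ne j$, and let $v\to\infty$.

First choose $j$ with $R_j=R_{\max}$. For $i\neq j$ we have $w_i<1/(v-1)$. So for each fixed $c$, $\beta_i\to0$ and $F(c)\to c(1+qR_{\max})$. Since $c$ can be taken arbitrarily close to $c^*$, we get $z^*\to z_-$.

Next choose $j$ with $R_j=R_{\min}$. For $i\ne j$ and every $c\in(0,c^*)$,
\[
\frac{\beta_i}{\beta_j}=\frac{1-s}{v-s}\cdot\frac{1/R_i-c}{1/R_j-c}\le\frac1v .
\]
Hence $\beta_i\le q/v$ and $\sup F\le c^*(1+qR_{\min}+nqR_{\max}/v)$. This gives $z^*\to z_+$.

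(c) The $w_i$ are equal, so $\beta_i=q(1/R_i-c)/(r_1-nc)$, which gives the formula for $F$. Since the $R_i$ are not all equal, $r_1>n/R_{\max}\ge nc^*$, and $r_1r_2>n^2$ by the Cauchy--Schwarz inequality. On $[0,r_1/n)$ the formula has derivative
\[
\frac1n\left(n+qr_2-\frac{qr_1(r_1r_2-n^2)}{(r_1-nc)^2}\right).
\]
This is strictly decreasing in $c$, equals $1+qn/r_1>0$ at $c=0$, and vanishes at $\hat c$. So the formula increases strictly up to $\hat c$ and decreases strictly afterwards. Counting the roots of $F=\theta$ in the open interval $(0,c^*)$ gives the claim. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rrunique}}\label{pf:rrunique}

The largest risk in a feasible table is $cM$. We use $D_i$ from Section~\ref{pf:range}, now with
\[
\delta_i=\frac{c}{1-c}-\frac{cR_i}{1-cR_i}=\frac{c(1-R_i)}{(1-c)(1-cR_i)} .
\]

(a) Let $cM\le\gamma$, and note that $\gamma\le1/2$. We show that $D_i\ge0$ for every $i$. If $R_i\ge1$, then $cR_i\le1/2$ gives $-1\le\delta_i\le0$, and \eqref{eq:easy} applies. Suppose then that $R_i<1$, so that $\delta_i>0$.

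If $R_{\min}\ge1-1/\sqrt3$, we use $\bar R\le M\le1/(2c)$ and $c\le1/2$ to get
\begin{align*}
2(1-c)(1-cR_i)D_i&\ge2R_i(1-c)(1-cR_i)-(1-2cR_i)(1-R_i)\\
&=3R_i-1-2c(2-c)R_i^2\\
&\ge3R_i-1-\tfrac32R_i^2=\tfrac12\big(1-3(1-R_i)^2\big)\ge0 .
\end{align*}
Otherwise $cM\le R_{\min}\le R_i$, and
\[
(\bar R-R_i)\delta_i\le(M-R_i)\frac{c}{1-c}\le R_i ,
\]
so again $D_i\geq0$. Thus $F'\ge1$ on $(0,\gamma/M]$, which proves the first claim.

If $z\ge z_+/\gamma$, then $z>z_+\geq z^*$, so a feasible solution exists. By \eqref{eq:bounds}, every feasible solution satisfies $cM\le M\theta/(1+qR_{\min})=z_+/z\le\gamma$. Hence there is only one.

(b) For $0<\rho<1-1/\sqrt3$, take $\rho'=1$ and $c_0=1/2$. Then
\[
\rho+(\rho-1)\delta(c_0,\rho)=\frac{1-3(1-\rho)^2}{2-\rho}<0 .
\]
Lemma~\ref{lem:twin} gives two feasible solutions with $cM=c\le1/2$.

For $\gamma'\in(1/2,1)$, take $\rho'=1$ and $c_0=\gamma'/\rho$. As $\rho\to\infty$,
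\[
\frac{\rho+(\rho-1)\delta(c_0,\rho)}{\rho}\longrightarrow1-\frac{\gamma'}{1-\gamma'}<0 .
\]
For large $\rho$, Lemma~\ref{lem:twin} gives two feasible solutions with $cM=c\rho\le\gamma'$.

(c) Fix $0<s_1<\dots<s_n<V_{\min}$. The matrix with entries $w_i(s_j)=s_j/(V_i-s_j)$ is a Cauchy matrix multiplied by an invertible diagonal matrix, so it is invertible. Hence there is $\mu\in\mathbb R^n$ such that $\sum_i\mu_iw_i(s_j)$ has sign $(-1)^{n-j}$ for each $j$. After scaling, we may assume that all $|\mu_i|<1$. Put $u=\sum(1-\mu_i)w_i>0$. Then $W/u-1$ has sign $(-1)^{n-j}$ at $s_j$. Take
\[
R_i=\frac{\epsilon}{1-\mu_i},\qquad q=\epsilon^{-2},\qquad\theta=\epsilon^{-1},
\]
so that $U=u/\epsilon$. For small $\epsilon$, all $R_i<1$, $c^*=1$, and $s_n<s_U$. On $(0,s_U)$ we have $W<U<q$. So $\tilde c=(q-U)/(q-W)$ lies in $(0,1)$ there, and $G$ is continuous.

At each $s_j$, as $\epsilon\downarrow0$,
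\[
T\to0,\qquad\frac{1-\tilde c}{\epsilon}=\frac{U-W}{\epsilon(q-W)}\to u,\qquad\epsilon G\to\frac Wu .
\]
Fix $\epsilon$ so small that $G(s_j)-\theta$ has sign $(-1)^{n-j}$ for all $j$. Then $G=\theta$ has a root in each of the $n-1$ intervals $(s_j,s_{j+1})$. Also $G(s_n)>\theta$, while $\tilde c$ and $G$ tend to $0$ as $s\uparrow s_U$, so there is a further root in $(s_n,s_U)$. By Theorem~\ref{thm:poly}(a), these roots give $n$ feasible solutions. \hfill$\square$

\end{document}
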